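# Which Losses Allow Fast Prediction of New Feature Utility?

Claude

*Autonomous unpublished manuscript*

## Abstract

A candidate feature can be screened without re-training by correlating it with the loss gradient of the current predictor. We determine the losses for which this test, or a correlation test with any other residual, is correct for every feature. Neither convexity nor continuity is assumed. If any residual works, then the loss is differentiable and the gradient works. For scalar scores $u$, this happens exactly when the loss is differentiable and convex in $u$ or in $e^{\alpha u}$, with one $\alpha$ for all labels. The same condition governs all statistical tests. For a feature with $m$ equally likely values, these losses need on the order of $\sqrt m$ samples, while for the remaining losses the exponent of $m$ tends to one as the gain to be detected shrinks. NDCG is in the second group, even when the current ranker is Bayes optimal.

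## 1. Introduction

When many features are proposed for a working predictor, it is useful to discard most of them cheaply. Koepke & Bilenko (2012) do so by asking whether a transform of the new feature, added to the current scores, can lower the expected loss. Under certain conditions, they reduce this question to correlation with the loss gradient. They verify the conditions for convex differentiable losses, and suggest that many non-convex and discontinuous losses qualify too, including the ranking measure NDCG.

How far does the reduction extend? There are three directions in which one might take it:

- *Other losses*: the gradient test may remain correct for every feature without convexity.
- *Other residuals*: where the gradient fails or does not exist, another function of the scores and labels may replace it, as λ-gradients do in ranking (Burges, 2010).
- *Other tests*: where no residual works, a different procedure may still detect utility from equally few samples.

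Under mild assumptions, we show that one condition on the loss settles all three. Some non-convex losses satisfy it, and for scalar scores we list them all. A loss that violates it has no correct residual, of any dimension. Detecting small gains for such a loss takes nearly one sample per value of the feature, whatever test is used.

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 proves the characterization and the sample bounds. Section 5 applies them to specific losses, and Sections 6 and 7 give open questions and conclusions.

## 2. Related Work

The closest result is Theorem 4.2 of Koepke & Bilenko (2012), which gives sufficient conditions for the gradient test. Later work on multicalibration and multiaccuracy also links residual correlation to loss reduction, for squared loss and for generalized linear models (Globus-Harris et al., 2023; Gopalan et al., 2023). Our concern is the converse. Identification functions (Steinwart et al., 2014) are residuals whose mean vanishes at an optimal prediction. There, all instances share one prediction, whereas a value of a new feature pools instances with different scores.

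Differentiable functions whose stationary points are global minima are called invex (Hanson, 1981; Ben-Israel & Mond, 1986). Martínez-Legaz (2009) showed that all nonnegative combinations of finitely many functions are invex exactly when the functions satisfy a common first-order inequality. Lemma 4.3 adapts this separation argument to translates. The ratio comparison in Theorem 4.6 follows ideas of Pratt (1964) and Quah & Strulovici (2012), and exponential forms of invexity appear in Antczak (2001). The invexity results start from a given derivative. We allow arbitrary residuals and discontinuous losses, and deduce differentiability.

On the statistical side, we use collision statistics (Goldreich & Ron, 2000; Paninski, 2008) and moment matching (Raskhodnikova et al., 2009). Particular inequality hypotheses are known to be much harder to test than equalities (Juditsky & Nemirovski, 2002; Blanchard et al., 2018). To our knowledge, both the characterization over all residuals and the resulting dichotomy over losses are new.

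## 3. New Feature Utility & Segments

The current predictor enters only through its score $U=f_0(X)$, which lies in a Euclidean space $E$. For regression and binary classification, $E=\mathbb R$. The loss is $L(u,y)$, and gradients are taken in $u$. A feature $X'$ with finitely many values is *useful* if some patch $g$ satisfies

$$\mathbb E L(U+g(X'),Y)<\mathbb E L(U,Y).$$

This is hypothesis $(H_1')$ of Koepke & Bilenko.

A *segment* is a finite nonnegative measure $\mu$ on pairs $(u,y)$, carried by a bounded set of scores and a finite set of labels. Write

$$F_\mu(t)=\int L(u+t,y)\,d\mu,\qquad \Delta_\mu(t)=F_\mu(t)-F_\mu(0).$$

The segment is *balanced* if $\Delta_\mu\ge0$ everywhere. We take the law $\nu$ of $(U,Y)$ to be a balanced segment. Balance holds whenever $f_0$ is optimal in a class closed under constant shifts. The values of a feature split $\nu$ into segments, and the feature is useful exactly when one of these is unbalanced.

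A family $\Lambda$ of real $\nu$-integrable functions is an *exact residual family* for $\nu$ if, for every feature $X'$,

$$X'\text{ is useful}\iff \operatorname{Cov}\big(h(X'),\lambda(U,Y)\big)\ne0\ \text{ for some real }h\text{ and some }\lambda\in\Lambda .$$

The family may be infinite and may depend on $\nu$, but it is chosen before the feature. The gradient test uses the coordinates of $\nabla L$. A test of full independence between $X'$ and a residual $\lambda_0$ is also covered, by taking the indicators of all events determined by $\lambda_0$.

The obstruction to exactness will be a segment whose imbalance disappears on dilution. We call segments $\mu\le\nu$ a *masked pair* if $\mu$ is unbalanced, but $\nu+\theta\mu$ is balanced for all $\theta$ in a neighborhood of zero.

## 4. A Dichotomy for Feature Utility Tests

We first state the assumptions and prove three lemmas. Section 4.1 characterizes exactness, Section 4.2 derives the sample complexity, and Section 4.3 makes the condition explicit. The letter $C$ denotes constants that may change between occurrences.

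**Loss Function Assumptions.** The following hold throughout.

**A1.** Finiteness: each $L(\cdot,y)$ is nonnegative, Borel, and bounded on bounded sets.

**A2.** No removable discontinuity: if $L(\cdot,y)$ agrees almost everywhere with a continuous function, then it is continuous.

**A3.** Identifiability: for some segment $\mu$, the function $F_\mu$ is continuous and $F_\mu(0)<\liminf_{|t|\to\infty}F_\mu(t)$.

Condition (A2) allows jumps. Condition (A3) asks for a single population on which all very large shifts are harmful. If a multiclass or ranking loss ignores a common shift of the scores, we take $E$ to be the vectors whose coordinates sum to zero.

**Smooth Segments.** A segment is *smooth* if, for each label, its scores have a compactly supported $C^\infty$ density. Then $F_\mu$ is $C^\infty$, even if $L$ is discontinuous. Smooth segments are closed under addition, nonnegative scaling and translation. Let $\omega(t)=\min(|t|^2,1)$.

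**Lemma 4.1:** *There are a smooth segment $\nu_0$ and $a>0$ with $\Delta_{\nu_0}\ge a\omega$. Every $v\in E$ equals $\nabla F_\mu(0)$, where $\mu$ is a nonnegative multiple of a translate of $\nu_0$ by a vector of length at most one.*

*Proof.* Mollify the segment of (A3) at a small scale. The resulting smooth function $F$ retains the inequality in (A3), so its minimizers form a nonempty compact set. Take two minimizers $b,b'$ at maximal distance, possibly equal, and put $H(t)=F(b+t)+F(b'+t)$. If $H(t)=H(0)$, then $b+t$ and $b'+t$ are minimizers. Hence $|b-b'\pm t|\le|b-b'|$, which forces $t=0$. Together with the behavior at infinity, this gives

$$\inf_{|t|\ge\rho}H(t)>H(0)\quad\text{for every }\rho>0. \tag{1}$$

The gradients of $H$ span $E$, since otherwise $H$ would be constant on a line through zero. Choose $s_1,\dots,s_d$, where $d=\dim E$, such that the matrix $A(t)$ with columns $\nabla H(t+s_i)$ is invertible on an open ball $D$ around zero. Define

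$$H_w=H+\sum_iw_iH(\cdot+s_i),\qquad W(t)=-A(t)^{-1}\nabla H(t).$$

A point $t\in D$ is stationary for $H_w$ exactly when $w=W(t)$, and then $\nabla^2H_w(t)=-A(t)W'(t)$. By Sard's theorem, $W$ has regular values $w$ with arbitrarily small positive entries. For such a small $w$, (1) and $H_w\ge H$ show that $H_w$ has a global minimizer $t_0\in D$. Its Hessian there is invertible, hence positive definite.

Take $\nu_0$ with $F_{\nu_0}=H+H_w(t_0+\cdot)$. The positive definite Hessian and (1) give $\Delta_{\nu_0}\ge a\omega$. By the inverse function theorem, $\nabla F_{\nu_0}$ maps the unit ball onto a set containing a neighborhood of zero. Scaling proves the last claim. □

Call a smooth segment $\mu$ a *trap* if it is unbalanced although $\nabla F_\mu(0)=0$.

**Lemma 4.2:** *Let $\mu$ be a trap. Some segment $\nu\ge\mu$ satisfies $\Delta_\nu\ge a\omega$ with $a>0$, and $(\mu,\nu)$ is a masked pair for every such $\nu$.*

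*Proof.* On the unit ball $|\Delta_\mu(t)|\le C|t|^2$, and everywhere $\Delta_\mu\ge-F_\mu(0)$. Thus $\Delta_\mu\ge-C\omega$, and $\nu=\mu+N\nu_0$ works for large $N$.

Now take any such $\nu$. On the unit ball $\Delta_{\nu-\mu}\ge-\Delta_\mu$, and everywhere $\Delta_{\nu-\mu}\ge-F_\nu(0)$. Hence $\Delta_{\nu-\mu}\ge-C\omega$ as well. For small $\theta\ge0$, both $\nu+\theta\mu$ and $\nu-\theta\mu=(1-\theta)\nu+\theta(\nu-\mu)$ are therefore balanced. □

Put $M(R)=\max_{|t|\le R}\Delta_{\nu_0}(t)$.

**Lemma 4.3:** *If there is no trap, then there is a map $c:E\to E$ such that every smooth segment satisfies*

$$F_\mu(u+t)\ge F_\mu(u)+\langle\nabla F_\mu(u),c(t)\rangle\quad\text{for all }u,t. \tag{2}$$

*Any map with this property obeys*

$$|c(t)|\le C\,M(|t|+1)\ \text{ for all }t,\qquad |c(t)-t|\le C|t|^2\ \text{ for }|t|\le1. \tag{3}$$

*Proof.* Fix $t$ and let $p(v)=\inf\{\Delta_\mu(t):\mu\text{ smooth},\ \nabla F_\mu(0)=v\}$. The set is nonempty by Lemma 4.1. It is bounded below, because adding a fixed smooth segment of gradient $-v$ produces a balanced segment. So $p$ is finite and sublinear, and it has a linear minorant $\langle\cdot,c(t)\rangle$. This is (2) at $u=0$, and translation gives all $u$.

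For (3), apply (2) to the segments of Lemma 4.1 with gradients $\pm e_i$. This gives $\pm c_i(t)\le\Delta_\mu(t)$. The right side is at most $CM(|t|+1)$, and it equals $\pm t_i+O(|t|^2)$ on the unit ball. □

### 4.1. Equivalent Conditions

**Theorem 4.4:** *Under (A1)–(A3), the following are equivalent:*

*C1. Every balanced law has an exact residual family.*

*C2. There is no masked pair.*

*C3. Each $L(\cdot,y)$ is continuously differentiable, and there is a map $c:E\to E$ such that*

$$L(u+t,y)\ge L(u,y)+\langle\nabla L(u,y),c(t)\rangle\quad\text{for all }u,t,y. \tag{4}$$

*C4. Each $L(\cdot,y)$ is continuously differentiable, and the gradient test is exact for every balanced law.*

*Proof.* First, C1 implies C2. Suppose that $(\mu,\nu)$ is masked. Rescale so that $\nu$ is a probability law, and let $\phi=d\mu/d\nu\in[0,1]$. Define binary features by

$$\mathbb P(X'_1=1\mid U,Y)=\tfrac12(1+\theta\phi),\qquad \mathbb P(X'_2=1\mid U,Y)=\phi,$$

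with $\theta>0$ small. The first has the balanced segments $(\nu\pm\theta\mu)/2$, so it is useless. The second has the segment $\mu$, so it is useful. However, every residual satisfies $\operatorname{Cov}(X_1',\lambda)=\frac\theta2\operatorname{Cov}(X_2',\lambda)$. No family is exact for $\nu$.

Next, C2 implies C3. By Lemma 4.2 there is no trap, so (2) and (3) hold. Fix $y$, write $\ell=L(\cdot,y)$, and let $\ell_j$ be its mollifications at scales tending to zero. Each $\ell_j$ is $F_\mu$ for a smooth segment. In (2), take $t$ in the direction of $\nabla\ell_j(u)$, with a fixed small length $s\le1$. By (3),

$$\tfrac s2|\nabla\ell_j(u)|\le\ell_j(u+t)-\ell_j(u).$$

By (A1), the $\ell_j$ are thus Lipschitz on bounded sets, uniformly in $j$. They converge to $\ell$ almost everywhere, so they converge locally uniformly to a continuous function. By (A2), this function is $\ell$.

Let $P(u)$ be the convex set of vectors $p$ such that $\ell(u+t)\ge\ell(u)+\langle p,c(t)\rangle$ for all $t$. If $u_j\to u$, the sequence $\nabla\ell_j(u_j)$ is bounded and all its limit points lie in $P(u)$.

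Suppose that $P(u)$ contains two points $p\ne q$. Take smooth segments $\mu$ and $\mu'$ with gradients $(p-q)/2$ and $-p$ at zero, and let $\nu=\delta_{(u,y)}+\mu+\mu'$. For $|\theta|\le1$, the smooth part of $\nu+\theta\mu$ has gradient $-p_\theta$, where

$$p_\theta=p-\tfrac{1+\theta}2(p-q)\in P(u).$$

Adding the inequality for $p_\theta$ to (2) shows that $\nu+\theta\mu$ is balanced. But $\mu$ has nonzero gradient, so the pair is masked, contrary to C2.

Each $P(u)$ is therefore a single point, to which $\nabla\ell_j(u_j)$ converges whenever $u_j\to u$. It follows that $\nabla\ell_j$ converges locally uniformly. So $\ell$ is continuously differentiable with $\nabla\ell(u)\in P(u)$, which is (4).

Now assume C3. Integrating (4) shows that a segment with zero mean gradient is balanced, and the converse holds by differentiation. A feature is thus useless exactly when $\mathbb E[\nabla L\mid X']=0$. Since $\mathbb E\nabla L=0$ under a balanced law, C4 follows. Finally, C4 implies C1 by definition. □

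We call a loss *testable* if it satisfies these conditions. Convex differentiable losses are the case $c(t)=t$. Passing to the limit in (2) also shows that a continuously differentiable loss is testable exactly when it has no trap.

### 4.2. The Sample Complexity of Testing

We now allow arbitrary tests. Fix a finite label set $S$ and a bound $B$. Consider distributions with $Y\in S$, $|U|\le B$, a balanced law of $(U,Y)$, and $X'$ uniform on $m$ values, as for a feature binned by quantiles. Let $n(m,\varepsilon)$ be the least number of i.i.d. copies of $(U,X',Y)$ with which some test distinguishes

- $(H_0)$: $X'$ is useless, from
- $(H_\varepsilon)$: a patch with $|g|\le B$ lowers the expected loss by at least $\varepsilon$,

with both error probabilities at most $1/3$. Here $0<\varepsilon\le1$.

**Theorem 4.5:** *Assume (A1)–(A3).*

*(a) If $L$ is testable, then $n(m,\varepsilon)\le C_{L,S,B}\sqrt m/\varepsilon^2$. For some $S$, $B$ and $\varepsilon$, also $n(m,\varepsilon)=\Omega(\sqrt m)$.*

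*(b) If $L$ is not testable, there are $S$ and $B$ such that, for every $\delta>0$, some $\varepsilon>0$ satisfies $n(m,\varepsilon)\ge m^{1-\delta}$ for all large $m$. This holds even if the law of $(U,Y)$ is known and equals the normalized $\nu$ of any given masked pair.*

*(c) If $L$ is continuous in $u$, then for each $S$, $B$ and $\varepsilon$ there is $\delta>0$ with $n(m,\varepsilon)=O(m^{1-\delta})$. So $\varepsilon$ must in general depend on $\delta$ in (b).*

*Proof.* We begin with the upper bound in (a). Write $\lambda_i=\nabla L(U_i,Y_i)$, so that $|\lambda_i|\le\Gamma$ for a constant $\Gamma$. Let $V=\mathbb E\,|\mathbb E[\nabla L\mid X']|^2$. Under $(H_0)$, $V=0$. Under $(H_\varepsilon)$, (4) and (3) give $\varepsilon\le C\sqrt V$, so $V\ge\tau:=(\varepsilon/C)^2$. The U-statistic

$$T=\frac{m}{n(n-1)}\sum_{i\ne j}\mathbf 1\{X_i'=X_j'\}\langle\lambda_i,\lambda_j\rangle$$

has mean $V$. Its kernel has second moment at most $m\Gamma^4$, and its first projection has second moment at most $\Gamma^2V$. Hence

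$$\operatorname{Var}T\le\frac{4\Gamma^2V}{n}+\frac{2m\Gamma^4}{n(n-1)}.$$

By Chebyshev's inequality, rejecting when $T\ge\tau/2$ succeeds once $n\ge C\sqrt m/\varepsilon^2$.

For (b), take a masked pair in which $\nu$ is a probability law, and let $\bar\mu$ be $\mu$ normalized. Put $\pi_\theta=(1-\theta)\nu+\theta\bar\mu$. For a small $\theta_0\in(0,1)$, this is a probability law when $-\theta_0\le\theta\le1$, and it is balanced when $|\theta|\le\theta_0$. Some shift $t^*$ lowers the loss under $\pi_1=\bar\mu$ by $b>0$. Choose $S$ and $B$ to accommodate $\nu$ and $t^*$.

Fix an integer $q\ge1/\theta_0$, and divide the feature values into groups of size $q+1$. In a group with parameter $\theta$, the first value has conditional law $\pi_\theta$ and the others have $\pi_{-\theta/q}$. Leftover values have law $\nu$. Whatever the parameters, the overall law of $(U,Y)$ is exactly $\nu$.

Fix $r\ge1$, and let $\Pi_0$ be uniform on distinct points $z_0,\dots,z_r\in[-\theta_0,\theta_0]$. By Lagrange interpolation, there are $a_j$ with $Q(1)=\sum_ja_jQ(z_j)$ for every polynomial $Q$ of degree at most $r$. For small $\eta>0$,

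$$\Pi_1=\Pi_0+\eta\Big(\delta_1-\sum_ja_j\delta_{z_j}\Big)$$

is a probability law with the same first $r$ moments as $\Pi_0$. Draw the group parameters independently from $\Pi_0$ or from $\Pi_1$. In the first case $(H_0)$ always holds. In the second, about a fraction $\eta$ of the groups have $\theta=1$. So $(H_\varepsilon)$ holds for $\varepsilon=\min\{1,\eta b/(2q+2)\}$, with probability tending to one as $m\to\infty$.

The sampled feature values have the same law in both cases. Given these values, the joint law of $j$ observations in one group is a polynomial of degree at most $j$ in its parameter. The two conditional laws therefore agree unless some group is sampled more than $r$ times. That event has probability at most

$$m\binom n{r+1}\Big(\frac{q+1}m\Big)^{r+1}\le\frac{(n(q+1))^{r+1}}{m^r}.$$

A successful test requires total variation distance at least $1/3-o(1)$. Hence $n=\Omega(m^{r/(r+1)})$, and taking $r+1>1/\delta$ proves (b).

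The lower bound in (a) is the case $r=1$, which needs no masking. Take smooth $\mu,\mu'$ with opposite nonzero gradients. As in Lemma 4.2, $\nu=\mu+\mu'+N\nu_0$ is balanced for large $N$. Repeat the construction with $\Pi_0=\delta_0$ and with $\Pi_1$ the mean-zero law on $\{-\theta_0,1\}$.

For (c), continuity gives a finite set of shifts that approximates the loss of every shift $|t|\le B$ within $\varepsilon/4$, uniformly over $|u|\le B$ and $y\in S$. By Hoeffding's inequality, there is $r$ such that empirical minimization over this set on $r$ observations has expected excess loss at most $\varepsilon/4$.

Sample until some feature value has appeared $r+1$ times, which takes $O(m^{r/(r+1)})$ draws in expectation (Klamkin & Newman, 1967). By symmetry, that value is uniform. Fit a shift on its first $r$ observations, and record the change in loss on the last. This change is bounded. Its mean is nonnegative under $(H_0)$ and at most $-\varepsilon/2$ under $(H_\varepsilon)$. A number of repetitions independent of $m$ distinguishes the two, and Markov's inequality bounds the total sample size. □

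### 4.3. The Testable Losses

For scalar scores, condition (4) can be solved completely.

**Theorem 4.6:** *Let $E=\mathbb R$. A loss is testable if and only if one of the following holds:*

*(i) every $L(\cdot,y)$ is a convex differentiable function of $u$;*

*(ii) for one $\alpha\ne0$, every $L(\cdot,y)$ is a convex differentiable function of $e^{\alpha u}$.*

*Proof.* The two cases together say that each $\ell=L(\cdot,y)$ is continuously differentiable and $e^{-\alpha u}\ell'(u)$ is nondecreasing, for a common $\alpha\in\mathbb R$. If so, then for $t$ of either sign,

$$\ell(u+t)-\ell(u)=\int_0^t\ell'(u+s)\,ds\ge\ell'(u)\int_0^te^{\alpha s}ds,$$

which is (4).

Conversely, let $L$ be testable. If smooth segments have $F_\mu'(0)=1$ and $F_{\mu'}'(0)=-1$, their sum is balanced, so $F_\mu''(0)+F_{\mu'}''(0)\ge0$. Both kinds exist by Lemma 4.1. Hence

$$\alpha=\inf\{F_\mu''(0):\mu\text{ smooth},\ F_\mu'(0)=1\}$$

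is finite, and every such $\mu'$ has $F''_{\mu'}(0)\ge-\alpha$. A smooth segment with zero derivative is balanced, so its second derivative is nonnegative. Scaling and translating now give $F_\mu''\ge\alpha F_\mu'$ everywhere, for every smooth segment. In particular, $e^{-\alpha u}\ell_j'(u)$ is nondecreasing for each mollification $\ell_j$. Let $j\to\infty$. □

For vector scores we obtain two obstructions and a local criterion.

**Theorem 4.7:** *Let $E$ have any positive dimension.*

*(a) If $L(u,y)=o(|u|)$ as $|u|\to\infty$ for every $y$, then $L$ has a trap and is not testable.*

*(b) Suppose that every label $y$ has a mirror label $y^-$ with $L(-u,y^-)=L(u,y)$. Then $L$ is testable if and only if it is convex and differentiable.*

*(c) Suppose that every $L(\cdot,y)$ is $C^2$ and tends to infinity as $|u|\to\infty$. Then $L$ is testable if and only if, for each $v\in E$, there is $\gamma(v)\in E$ with*

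$$v^\top\nabla^2L(u,y)\,v\ge\langle\nabla L(u,y),\gamma(v)\rangle\quad\text{for all }u,y. \tag{5}$$

*Proof.* For (a), suppose there is no trap. For $R\ge1$, let $x_R$ maximize $\Delta_{\nu_0}$ on the ball of radius $R$. Apply (2) with $u=x_R$ and $t=-x_R$. With (3), this gives

$$|\nabla F_{\nu_0}(x_R)|\ge\frac{M(R)}{C\,M(R+1)}.$$

The lower right derivative of the continuous nondecreasing function $M$ at $R$ is at least the left side. Integrating,

$$M(R+1)-M(R)\ge \frac{M(R)}{C\,M(R+2)}.$$

Either $M(R+2)\ge2M(R)$, or the right side exceeds $1/(2C)$. In both cases $M(R+2)-M(R)\ge\min\{M(1),1/(2C)\}>0$. So $M$ grows at least linearly, whereas the hypothesis gives $M(R)=o(R)$. A trap therefore exists, and Lemma 4.2 yields a masked pair.

For (b), apply (4) at $(u,y)$ and at $(-u,y^-)$ with the same $t$, and add. The gradient terms cancel, leaving $L(u+t,y)+L(u-t,y)\ge2L(u,y)$. With continuity, this is convexity. The converse is the case $c(t)=t$.

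For necessity in (c), add (4) at $t=sv$ and $t=-sv$, and divide by $s^2$. By (3), $(c(sv)+c(-sv))/s^2$ stays bounded as $s\to0$. Any limit point serves as $\gamma(v)$.

For sufficiency, integrate (5). Every $F_\mu$ then has a positive semidefinite Hessian at each stationary point. Suppose that $\mu$ is a trap. For small $\eta>0$, the function $G=F_\mu+\eta F_{\nu_0}$ has a nondegenerate local minimum at zero, and $G(t^*)<G(0)$ for some $t^*$. Choose a level $b$ above the maximum of $G$ on the line from $0$ to $t^*$. The set $K=\{G\le b\}$ is compact.

By Lemma 4.1 and compactness, there are finitely many smooth segments $\mu_i$ whose gradients span $E$ at every point near $K$. By the parametric form of Sard's theorem, there are arbitrarily small positive weights for which $G_w=G+\sum_iw_iF_{\mu_i}$ has only nondegenerate stationary points in $K$. All of them are local minima.

For small weights, $0$ and $t^*$ lie in one component of $\{G_w<b\}\subset K$. Gradient flow partitions this component into the open basins of its local minima, so there is only one, and it minimizes $G_w$ on the component. Yet $G_w$ retains a local minimum near zero with value above $G_w(t^*)$. This contradiction shows that there is no trap. □

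## 5. Evaluation of Specific Losses

### 5.1. Regression and Classification

Table 1 applies the results to scalar scores. Conditions (A1) and (A2) are immediate for every entry. For the regression losses, (A3) holds with a point mass at a minimizer. For the classification losses, use equal masses near $(b,+1)$ and $(-b,-1)$ with $b$ large.

*Table 1.* Testability of common losses.

| Loss | Convex | Testable | Reason |
|---|---|---|---|
| Squared, Huber, logistic | Yes | Yes | Theorem 4.6(i) |
| Squared with log link, $(y-e^u)^2$, $y>0$ | No | Yes | $\alpha=1$ |
| Inverse Gaussian with log link, $(ye^{-u}-1)^2/y$ | No | Yes | $\alpha=-1$ |
| Absolute, pinball, hinge | Yes | No | Not differentiable |
| Focal | No | No | Theorem 4.7(b) |
| 0–1, sigmoid, Tukey, Cauchy | No | No | Theorem 4.7(a) |

The focal loss is $(1+e^z)^{-\beta}\log(1+e^{-z})$, with margin $z=yu$ and $\beta>0$. It is not convex because it approaches its asymptote $-z$ from below.

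The failures differ in severity. For the convex losses with kinks, a law that puts no mass on a kink is harmless, since each of its segments has $F_\mu$ convex and differentiable at zero. The losses in the last two rows have traps, so they fail even when the scores have smooth densities.

### 5.2. Ranking

Consider queries with $k\ge2$ documents, and let $E=\{u\in\mathbb R^k:\sum_iu_i=0\}$. A query-level feature $X'$ with a vector patch is the same as the document-level feature $(X',i)$ with a scalar patch. It suffices to consider labels with one relevant document. If that document is $i$, the NDCG loss is

$$L(u,i)=1-1/\log_2\big(1+\operatorname{rank}_i(u)\big),$$

with ties broken in a fixed order.

**Corollary 5.1:** *For NDCG there is a law of $(X,Y)$, with a Bayes optimal ranker $f_0$, for which no residual family is exact and the lower bound of Theorem 4.5(b) holds.*

*Proof.* Conditions (A1) and (A2) are clear. Let $U$ have a smooth compactly supported density that is positive on a closed ball of radius $R\ge1$ around zero. Draw $Y=i$ with probability $p_i(U)\propto e^{U_i}$, and call the joint law $\nu$. With $X=U$, the identity ranker sorts by probability of relevance and is Bayes optimal.

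Suppose a shift $t$ reverses a pair with $u_i>u_j$. Exchanging the two documents back lowers the conditional loss by at least a fixed positive multiple of $p_i(u)-p_j(u)$. On the unit ball, the conditional regret is therefore at least a fixed positive multiple of $u_i-u_j$. Every $t\in E$ has a pair with $t_j-t_i\ge|t|/\sqrt k$. Integrating over

$$\{u:|u|\le1,\ 0<u_i-u_j<\min(|t|,1)/\sqrt k\}$$

gives $\Delta_\nu\ge a\omega$ with $a>0$. In particular, (A3) holds.

The loss is bounded, so Theorem 4.7(a) provides a trap $\mu$. Choose $R$ to cover its scores, and scale $\mu$ down so that $\mu\le\nu$. By Lemma 4.2, the pair is masked. The first step in the proof of Theorem 4.4, and Theorem 4.5(b), now apply to this $\nu$. □

Thus λ-gradients, and every other residual computed before the feature is seen, must misjudge some feature even with unlimited data. They may still work well on typical features, as in the experiments of Koepke & Bilenko.

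### 5.3. A Symmetric Non-Convex Loss

For $k=2$, symmetry under relabeling of the documents is the mirror symmetry of Theorem 4.7(b), so it forces a testable loss to be convex. For $k\ge3$ it does not. With target scores $y\in E$, consider the listwise loss

$$L(u,y)=\sum_{i<j}(x_i-x_j)^2,\qquad x_i=e^{u_i-y_i}.$$

It is smooth and tends to infinity on $E$, so (A1)–(A3) hold. Where $x_2=x_3=x$, its second derivative along $e_2-e_3$ is $8kx^2-4x\sum_ix_i$. This is negative once $x_1>2kx$, so the loss is not convex.

Nevertheless, every segment has $F_\mu(t)=Q(e^{t_1},\dots,e^{t_k})$ for a positive semidefinite quadratic form $Q$. If zero is stationary in $E$, then $\nabla Q(\mathbf 1)=\kappa\mathbf 1$ with $\kappa=2Q(\mathbf 1)/k\ge0$. Convexity of $Q$ and $e^{s}\ge1+s$ give

$$\Delta_\mu(t)\ge\kappa\sum_i(e^{t_i}-1)\ge\kappa\sum_it_i=0.$$

There is no trap, so the loss is testable.

## 6. Future Work

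Theorem 4.5 identifies the limiting exponent of $m$, but not how quickly it approaches one as $\varepsilon$ decreases. For NDCG, that rate determines how much the lower bound matters at practical accuracies. For vector scores, our local criterion assumes that the loss tends to infinity in every direction, and an equally explicit criterion without this assumption would be useful. Finally, our results concern additive patches. Other ways of combining a feature with the current score may single out other losses.

## 7. Conclusions

Under (A1)–(A3), a residual correlation test can be exact for every feature only when the gradient test already is. For scalar scores, this requires a differentiable loss that is convex in the score or in one exponential of it. The same condition separates the losses for which utility can be detected from about $\sqrt m$ samples from those for which small gains require nearly $m$.
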